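# Ridge Risk and Generalized Cross Validation for Right-Rotationally Invariant Designs: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo derived the risks of minimum norm interpolation and ridge regression for right-rotationally invariant designs, and showed that generalized cross validation (GCV) can be inconsistent by computing its almost sure asymptotics. We give short, self-contained proofs of these theorems. For GCV we assume that $p/n\to\gamma\in(0,\infty)$, that the signal has norm $r\sqrt n$, and that the noise has independent entries with uniformly bounded moments of order $4+\eta$. We merge signal and noise into one quadratic form, which we control by leaving out a coordinate and applying Hölder's inequality. This replaces the three concentration arguments of the existing proof and weakens its assumption on the spectrum. The finite sample risk bounds follow from one Gaussian integral. The original GCV statement also lists $\gamma=0$. There it is false without a growth condition on $p$, and we prove it under one.

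## 0 Introduction

A practitioner who fits a ridge regression needs to know how well it will predict, and usually has only the training data with which to find out. GCV [GHW79] answers this by rescaling the training error. Whether the rescaling is correct depends on the design, and dependence between samples can break it.

Luo [Luo24] makes this precise for right-rotationally invariant designs in three theorems. Theorems 3.1 and 3.2 of that work give the bias and variance of the ridgeless and ridge estimators. Theorem 4.1, which reappears as Theorem 1 of [LLS24], gives the almost sure asymptotics of GCV. We regard the last as the main theorem, and we prove all three.

The idea is to multiply the rotated signal by an independent random radius, which makes it Gaussian. The residual then becomes, up to a negligible error, a linear image of one vector with independent entries. Chebyshev's inequality bounds the deviation probabilities of its normalized squared length by $O(1/n)$, which just fails to be summable. We repeat the variance calculation at an exponent slightly above two, and this is enough.

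Section 1 reviews earlier work. Section 2 proves the risk theorems. Section 3 proves the GCV theorem, using nothing from Section 2 except the setup. Appendix A treats the boundary cases of the hypotheses.

## 1 The existing theory

For designs with i.i.d. rows, the risk of ridge regression under proportional asymptotics is computed in [Dic16; DW18; Has+22], and the last of these also proves consistency of GCV for isotropic features.

The only proofs we know for right-rotationally invariant designs are those of [Luo24; LLS24], which follow the same route. They expand the training error into three terms.

1. The signal term is handled by a Hanson–Wright inequality on the sphere, obtained from isoperimetry and Adamczak's theorem [Ada15]. The same inequality gives the risk bounds.
2. The cross term is handled by a Gaussian tail estimate and a law of large numbers.
3. The noise term is handled by a lemma of [DW18]. This rests on the trace lemma [BS10, Lemma B.26], and through it on martingale moment inequalities.

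We use two inequalities, both known in substance, and prove both in full. Lemma 2.1 combines the standard Chernoff calculation for Gaussian quadratic forms [LM00; DG03] with a folklore application of Jensen's inequality to the radius. Lemma 3.1 is, up to its constant, a case of Whittle's inequality [Whi60]. Bounds of that type are usually proved by symmetrization and Khintchine's inequality, or by the Burkholder and Rosenthal inequalities (see e.g. [Che14]). Our proof instead adapts the moment argument of Chatterjee [Cha07, Theorem 1.5(iii)], with a conditional expectation in place of an exchangeable pair. The recent proofs of the Hanson–Wright inequality in [Zie25; Sko27] require sub-Gaussian coordinates, so they do not cover the noise considered here.

Passing between spherical and Gaussian signals is also classical, and is used for ridge regression in [Dic16]. In [Luo24] it is used for the cross term and suggested as another route to the spherical inequality. Here it is applied to the whole residual, so that the three terms never arise.

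## 2 Risk beyond the i.i.d. setting

### 2.1 Notation and setup

**Definition 2.1.** A random matrix $\mathbf X\in\mathbb R^{n\times p}$ is *right-rotationally invariant* if it has a singular value decomposition $\mathbf X=\mathbf Q^\top\mathbf D\mathbf O$ in which $\mathbf O$ is Haar distributed on $\mathbb O(p)$ and independent of $(\mathbf Q,\mathbf D)$.

We observe such a design together with $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$. The signal $\boldsymbol\beta$ is fixed. The noise $\boldsymbol\epsilon$ is independent of $(\mathbf Q,\mathbf D,\mathbf O)$ and has independent entries of mean $0$ and variance $\sigma^2$. For $\lambda\ge0$ let

$$\hat{\boldsymbol\beta}_\lambda=(\mathbf X^\top\mathbf X+\lambda\mathbf I)^+\mathbf X^\top\mathbf y,$$

so that $\lambda=0$ gives the minimum norm estimator. Put $s_i=D_{ii}^2$ for $i\le n\wedge p$, and $s_i=0$ otherwise. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for a real random variable $Z$.

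Write $\mathbf O\boldsymbol\beta=\|\boldsymbol\beta\|\mathbf u$, taking $\mathbf u=\mathbf O\mathbf e_1$ if $\boldsymbol\beta=0$. Then $\mathbf u$ is uniform on $S^{p-1}$ and independent of $(\mathbf Q,\mathbf D,\boldsymbol\epsilon)$. Enlarge the probability space by an independent radius $\rho\ge0$ with $\rho^2\sim\chi^2_p$. By polar coordinates,

$$\mathbf g:=\rho\,\mathbf u\sim\mathsf N(0,\mathbf I_p),\quad\text{independently of }(\mathbf Q,\mathbf D,\boldsymbol\epsilon).\tag{2.1}$$

### 2.2 A useful result

**Lemma 2.1.** *Let $w_1,\dots,w_p\in[0,1]$ have mean $\bar w$, and put $\Delta=\sum_i(w_i-\bar w)^2$ and $\delta=\sum_iw_iu_i^2-\bar w$. If $\Delta=0$ then $\delta=0$. Otherwise, for $t>0$,*

$$\mathbb P(|\delta|\ge t)\le2\exp\left(-\frac18\min\left(\frac{p^2t^2}{\Delta},\,pt\right)\right).\tag{2.2}$$

*Proof.* Let $c_i=w_i-\bar w$, so that $|c_i|\le1$, $\sum_ic_i=0$ and $\rho^2\delta=\sum_ic_ig_i^2$. For $|\theta|\le1/4$, Jensen's inequality in $\rho^2$ gives

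$$\mathbb Ee^{\theta p\delta}\le\mathbb Ee^{\theta\rho^2\delta}=\prod_i(1-2\theta c_i)^{-1/2}\le e^{2\theta^2\Delta},$$

where we used $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. Take $\theta=\pm\frac14\min(pt/\Delta,1)$. By Markov's inequality, each tail is at most $e^{-|\theta|pt+2\theta^2\Delta}\le e^{-|\theta|pt/2}$. □

### 2.3 The risk of ridge and ridgeless regression

Let $\mathbf X_{\rm new}\in\mathbb R^{n'\times p}$ be an independent, square integrable, right-rotationally invariant design. The matrix $\mathbb E[\mathbf X_{\rm new}^\top\mathbf X_{\rm new}]$ commutes with every orthogonal matrix, so it is a multiple of the identity. Hence

$$R_{\mathbf X}:=\frac1{n'}\mathbb E\big[\|\mathbf X_{\rm new}(\hat{\boldsymbol\beta}_\lambda-\boldsymbol\beta)\|^2\mid\mathbf X\big]=\frac{n\,\mathbb E\|\mathbf X_{\rm new}\|_F^2}{n'p}\,(B_{\mathbf X}+V_{\mathbf X}),$$

with bias $B_{\mathbf X}=\frac1n\|\mathbb E[\hat{\boldsymbol\beta}_\lambda\mid\mathbf X]-\boldsymbol\beta\|^2$ and variance $V_{\mathbf X}=\frac1n\operatorname{Tr}\operatorname{Cov}(\hat{\boldsymbol\beta}_\lambda\mid\mathbf X)$.

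**Theorem 2.1.** *Let $\lambda\ge0$. For $i\le p$, put $w_i=\lambda^2/(s_i+\lambda)^2$ if $s_i>0$, and $w_i=1$ if $s_i=0$. Then*

$$V_{\mathbf X}=\frac{\sigma^2}n\sum_{i:\,s_i>0}\frac{s_i}{(s_i+\lambda)^2},\qquad B_{\mathbf X}=\frac{\|\boldsymbol\beta\|^2}n(\bar w+\delta),$$

*where, conditionally on $(\mathbf Q,\mathbf D)$, the error $\delta$ satisfies the conclusion of Lemma 2.1.*

*Proof.* The $i$th coordinate of $\mathbf O(\hat{\boldsymbol\beta}_\lambda-\boldsymbol\beta)$ is

$$-\sqrt{w_i}\,\|\boldsymbol\beta\|u_i+\frac{\sqrt{s_i}}{s_i+\lambda}(\mathbf Q\boldsymbol\epsilon)_i,$$

with the second term absent when $s_i=0$. Given $(\mathbf Q,\mathbf D,\mathbf O)$, the vector $\mathbf Q\boldsymbol\epsilon$ has mean zero and covariance $\sigma^2\mathbf I$. This gives $V_{\mathbf X}$ and shows that $B_{\mathbf X}=\frac1n\|\boldsymbol\beta\|^2\sum_iw_iu_i^2$. Now apply Lemma 2.1. □

*Remark 1.* If $\lambda=0$ and $\mathbf X$ has rank $k$, then $\bar w=1-k/p$ and $\Delta=k(p-k)/p\le n$. The full rank case is [Luo24, Theorem 3.1]. If $\lambda>0$, the bound $\Delta\le\sum_iw_i^2$ gives [Luo24, Theorem 3.2], whose printed centering omits the factor $\|\boldsymbol\beta\|^2/n$. In both theorems the unspecified constants may be taken to be $C=1/8$ and $K=1$.

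## 3 Generalized cross validation

### 3.1 Preliminaries

Fix $\lambda>0$. The residual is $\mathbf y-\mathbf X\hat{\boldsymbol\beta}_\lambda=\mathbf T\mathbf y$, where $\mathbf T=\lambda(\mathbf X\mathbf X^\top+\lambda\mathbf I)^{-1}$, and

$$\mathsf{GCV}_n(\lambda)=\frac{\|\mathbf T\mathbf y\|^2/n}{(\operatorname{Tr}\mathbf T/n)^2}.$$

We abbreviate the companion Stieltjes transform and its derivative by

$$v=v_{\mathbf D}(-\lambda)=\frac1n\sum_{i=1}^n\frac1{s_i+\lambda},\qquad v'=v'_{\mathbf D}(-\lambda)=\frac1n\sum_{i=1}^n\frac1{(s_i+\lambda)^2}.$$

Both $\mathbf T$ and $\mathbf L:=\mathbf T\mathbf Q^\top\mathbf D$ are functions of $(\mathbf Q,\mathbf D)$. Their singular values are $\lambda/(s_i+\lambda)\le1$ and $\lambda\sqrt{s_i}/(s_i+\lambda)\le\sqrt\lambda/2$, respectively. Thus both have bounded operator norm for every spectrum, and

$$\tfrac1n\operatorname{Tr}\mathbf T=\lambda v,\qquad\tfrac1n\|\mathbf T\|_F^2=\lambda^2v',\qquad\tfrac1n\|\mathbf L\|_F^2=\lambda^2(v-\lambda v').\tag{3.1}$$

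### 3.2 Leaving out one coordinate

**Lemma 3.1.** *Let $2<q\le4$, and let $\mathbf z\in\mathbb R^N$ have independent centered entries with $\|z_i\|_{2q}\le K$. For a fixed symmetric matrix $\mathbf M$, the variable $W=\mathbf z^\top\mathbf M\mathbf z-\mathbb E[\mathbf z^\top\mathbf M\mathbf z]$ satisfies*

$$\|W\|_q\le12K^2\|\mathbf M\|_F.$$

*Proof.* Write $W=\sum_i(a_i+b_i)$, where

$$a_i=M_{ii}(z_i^2-\mathbb Ez_i^2),\qquad b_i=z_i\sum_{j\ne i}M_{ij}z_j.$$

Let $m_i$ be the length of the $i$th row of $\mathbf M$. Expanding the fourth power gives $\mathbb E(\sum_{j\ne i}M_{ij}z_j)^4\le3K^4m_i^4$, and this sum is independent of $z_i$. Hence $\|b_i\|_q\le2K^2m_i$. The triangle inequality gives the same bound for $\|a_i\|_q$.

Both $a_i$ and $b_i$ have mean zero given $(z_j)_{j\ne i}$. Deleting from $W$ the terms that contain $z_i$ therefore leaves

$$W_i:=W-a_i-2b_i=\mathbb E[W\mid(z_j)_{j\ne i}],$$

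so $\|W_i\|_q\le\|W\|_q<\infty$. With $f(x)=x|x|^{q-2}$, we also have $\mathbb E[(a_i+b_i)f(W_i)]=0$. The mean value theorem and Hölder's inequality with exponents $q,\ q,\ q/(q-2)$ now give

$$\begin{aligned}\mathbb E|W|^q&=\sum_i\mathbb E\big[(a_i+b_i)\big(f(W)-f(W_i)\big)\big]\\&\le3\sum_i\mathbb E\big[|a_i+b_i|\,|a_i+2b_i|\,\big(|W|^{q-2}+|W_i|^{q-2}\big)\big]\\&\le3\sum_i(4K^2m_i)(6K^2m_i)\cdot2\|W\|_q^{q-2}\;=\;144K^4\|\mathbf M\|_F^2\,\|W\|_q^{q-2}.\end{aligned}$$

If $\|W\|_q>0$, divide by $\|W\|_q^{q-2}$. □

**Corollary 3.2.** *For each $n$, let $\mathbf z\in\mathbb R^N$, with $N=O(n)$, have independent centered entries, and let $\mathbf A$ be a random matrix independent of $\mathbf z$. Suppose that $\|\mathbf A\|$ and all $\mathbb E|z_i|^{4+\eta}$ are bounded by one constant, for some fixed $\eta>0$. Then*

$$\tfrac1n\big(\|\mathbf A\mathbf z\|^2-\mathbb E[\|\mathbf A\mathbf z\|^2\mid\mathbf A]\big)\xrightarrow{a.s.}0.$$

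*Proof.* Condition on $\mathbf A$ and apply the lemma with $q=\min(4,2+\eta/2)$ and $\mathbf M=\mathbf A^\top\mathbf A$, for which $\|\mathbf M\|_F\le\sqrt N\|\mathbf A\|^2$. By Markov's inequality, a deviation of any fixed size has probability $O(n^{-q/2})$. This is summable, so Borel–Cantelli applies. □

### 3.3 The asymptotics of GCV

Consider a sequence of models as in Section 2.1, indexed by $n$, with $\sigma$ fixed and $\|\boldsymbol\beta\|=r\sqrt n$ for a fixed $r\ge0$. The dependence between different $n$ is arbitrary.

**Theorem 3.1.** *Fix $\lambda>0$ and suppose that*

1. *$p/n\to\gamma\in(0,\infty)$;*
2. *$\sup_{n,i}\mathbb E|\epsilon_i|^{4+\eta}<\infty$ for some $\eta>0$.*

*Then, with no assumption on $\mathbf D$,*

$$\frac1n\|\mathbf y-\mathbf X\hat{\boldsymbol\beta}_\lambda\|^2-\lambda^2\left[\frac{r^2}\gamma(v-\lambda v')+\sigma^2v'\right]\xrightarrow{a.s.}0.\tag{3.2}$$

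*If also $\liminf_nv>0$ almost surely, which holds whenever $\limsup_n\|\mathbf D\|<\infty$ almost surely, then*

$$\mathsf{GCV}_n(\lambda)-\frac{r^2(v-\lambda v')+\sigma^2\gamma v'}{\gamma v^2}\xrightarrow{a.s.}0.\tag{3.3}$$

*Proof.* With $\mathbf g$ as in (2.1), set

$$\mathbf z=\begin{pmatrix}\mathbf g\\\boldsymbol\epsilon\end{pmatrix},\qquad\mathbf A=\begin{pmatrix}r\sqrt{n/p}\;\mathbf L&\ \mathbf T\end{pmatrix}.$$

These satisfy the hypotheses of Corollary 3.2, so

$$\frac1n\|\mathbf A\mathbf z\|^2-\left[\frac{r^2}p\|\mathbf L\|_F^2+\frac{\sigma^2}n\|\mathbf T\|_F^2\right]\xrightarrow{a.s.}0.\tag{3.4}$$

The same corollary, applied to $\mathbf g$ and $\mathbf I_p$, gives $\rho^2/p\to1$ almost surely. Since $\mathbf T\mathbf y=r\sqrt n\,\mathbf L\mathbf u+\mathbf T\boldsymbol\epsilon$,

$$\frac1{\sqrt n}\|\mathbf A\mathbf z-\mathbf T\mathbf y\|=r\,\|\mathbf L\mathbf u\|\left|\frac\rho{\sqrt p}-1\right|\xrightarrow{a.s.}0.$$

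The bracket in (3.4) is bounded, so we may replace $\mathbf A\mathbf z$ there by $\mathbf T\mathbf y$. By (3.1) and $p/n\to\gamma$, this is (3.2). Dividing by $(\operatorname{Tr}\mathbf T/n)^2=\lambda^2v^2$ gives (3.3). Finally, $v\ge1/(\lambda+\|\mathbf D\|^2)$, which gives the stated sufficient condition. □

*Remark 2.* Equation (3.3) is the conclusion of [Luo24, Theorem 4.1] and [LLS24, Theorem 1], both of which assume a bounded operator norm. Jensen's inequality gives $v\ge1/(\lambda+\|\mathbf D\|_F^2/n)$, so a bound on the *average* squared singular value is already enough. In particular, the largest singular values may diverge. Appendix A explains why the moment bound in those statements must be read as uniform, and treats $\gamma=0$.

*Remark 3.* The inconsistency of GCV follows at once. Take $p=n$, $\mathbf X=\mathbf O$ and $r=\sigma=\lambda=1$, and let $\mathbf X_{\rm new}$ be an independent copy of $\mathbf X$. Then (3.3) gives $\mathsf{GCV}_n(1)\to2$. Theorem 2.1 gives $B_{\mathbf X}=V_{\mathbf X}=1/4$, so the prediction error is $R_{\mathbf X}+\sigma^2=3/2$.

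## A Boundary cases

Nothing in this appendix is needed for the proofs above. We keep the setting of Section 3.3.

### A.1 The endpoint $\gamma=0$

The hypotheses of [Luo24, Theorem 4.1] allow $\gamma=0$, while those of [LLS24] do not. At this endpoint (3.3) is undefined unless $\gamma$ is read as $p/n$, and with that reading it requires $p$ to grow.

**Proposition A.1.** *Suppose that $p/n\to0$ and that condition 2 of Theorem 3.1 holds. If $\sum_ne^{-cp(n)}<\infty$ for every $c>0$, for example if $p/\log n\to\infty$, then (3.3) holds with $p/n$ in place of $\gamma$. For $p=2$ it can fail, even when $\|\mathbf D\|=1$.*

*Proof.* Let $\boldsymbol\Pi$ be the orthogonal projection onto the column space of $\mathbf X$, which has dimension at most $p$. We have the orthogonal decomposition

$$\mathbf T\mathbf y=\mathbf T(\mathbf X\boldsymbol\beta+\boldsymbol\Pi\boldsymbol\epsilon)+(\mathbf I-\boldsymbol\Pi)\boldsymbol\epsilon.$$

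By Corollary 3.2, $\|\boldsymbol\Pi\boldsymbol\epsilon\|^2/n\to0$ and $\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\epsilon\|^2/n\to\sigma^2$ almost surely. Moreover $\|\mathbf T\mathbf X\boldsymbol\beta\|^2/n=r^2\sum_{i\le p}h_iu_i^2$, where $h_i=\lambda^2s_i/(s_i+\lambda)^2\in[0,\lambda/4]$. Both $\lambda v$ and $\lambda^2v'$ lie in $[1-p/n,1]$. The left side of (3.3), with $p/n$ in place of $\gamma$, is therefore almost surely

$$r^2\Big(\sum_{i\le p}h_iu_i^2-\frac1p\sum_{i\le p}h_i\Big)+o(1).$$

Apply Lemma 2.1 conditionally with $w_i=4h_i/\lambda$, for which $\Delta\le p$. Borel–Cantelli gives the first claim. If $p=2$, $(s_1,s_2)=(1,0)$ and $r>0$, the leading term is $r^2h_1(u_1^2-\frac12)$, whose law is nondegenerate and does not depend on $n$. □

### A.2 The moment condition

The statements in [Luo24; LLS24] ask for finite moments of order $4+\eta$, and their proofs invoke a lemma that uses a common bound. When all noise entries share one law, the two conditions coincide.

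In general, finiteness of each moment is not enough. Take $p=n$, $\mathbf X=\mathbf O$ and $r=0$. Let the noise be the first $n$ terms of one independent sequence, in which $\epsilon_i=\pm2^{i/2}$ with probability $2^{-i-1}$ each, and $\epsilon_i=0$ otherwise. Then $\sigma^2=1$, but almost surely only finitely many $\epsilon_i$ are nonzero. Hence $\mathsf{GCV}_n(\lambda)=\|\boldsymbol\epsilon\|^2/n\to0$, whereas (3.3) predicts $1$.

For a single i.i.d. sequence, on the other hand, finite variance suffices.

**Proposition A.2.** *If $\boldsymbol\epsilon$ consists of the first $n$ terms of one i.i.d. sequence with mean $0$ and variance $\sigma^2$, then Theorem 3.1 holds without condition 2.*

*Proof.* Let $\epsilon_i^{(k)}$ be $\epsilon_i\mathbb 1(|\epsilon_i|\le k)$ minus its mean. Let $\sigma_k^2$ be its variance, and put $\tau_k=\|\epsilon_1-\epsilon_1^{(k)}\|_2$, which tends to $0$. Write $\mu_n(\sigma)$ for the term subtracted in (3.2).

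Theorem 3.1 applies to the bounded noise $\boldsymbol\epsilon^{(k)}$. By $\|\mathbf T\|\le1$ and the strong law of large numbers, replacing $\boldsymbol\epsilon$ by $\boldsymbol\epsilon^{(k)}$ changes $\|\mathbf T\mathbf y\|/\sqrt n$ by at most $\tau_k+o(1)$. Since $\lambda^2v'\le1$, we also have $|\sqrt{\mu_n(\sigma)}-\sqrt{\mu_n(\sigma_k)}|\le|\sigma-\sigma_k|\le\tau_k$. Thus, almost surely, for every positive integer $k$,

$$\limsup_n\Big|\|\mathbf T\mathbf y\|/\sqrt n-\sqrt{\mu_n(\sigma)}\Big|\le2\tau_k.$$

Let $k\to\infty$. As $\mu_n(\sigma)$ is bounded, (3.2) follows, and (3.3) follows from it as before. □
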